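# Reconstructing a hypergraph from the nodes visited by a non-backtracking random walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard random walks on a hypergraph move between nodes exactly as a walk on a weighted graph does, so the nodes they visit do not in general reveal the hyperedges. We ask what the visited nodes reveal for the non-backtracking higher-order random walk of Nakajima, Kodakari, and Aida. We consider finite connected hypergraphs whose hyperedges are distinct and have at least two nodes. First, we show that the stationary node sequence is a Markov chain of finite order if and only if no two nodes share two hyperedges. Second, we show that its law always determines the hypergraph. If any two nodes share at most $c$ hyperedges, the law of $\lfloor\log_2c\rfloor+3$ consecutive nodes suffices, and this number is optimal for every $c$. Third, we show that the worst-case number of steps needed to recover a hypergraph with at most $N$ node–hyperedge incidences from one trajectory is $N^{2\log_2N-4\log_2\log_2N+O(1)}$. Polynomially many steps suffice when $c$ or the hyperedge size is bounded.

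**Keywords:** Hypergraphs, non-backtracking random walk, hypergraph reconstruction, identifiability, hidden Markov chains, sample complexity

## 1 Introduction

Records of movement through a network often list the entities visited and omit the interactions that connected them. When interactions involve groups, the groups must be inferred. Most work on this problem starts from a pairwise projection of the hypergraph. Different hypergraphs can have the same projection, so reconstruction relies on a prior, on training data, or on a random model [1, 2, 3].

A random walk might be expected to carry more information than a projection, but the standard walks do not. With edge-independent vertex weights, the node sequence is a walk on a weighted projected graph [4]. This applies to the projected random walk (P-RW), the walk of Carletti et al. (C-RW) [5], and the higher-order random walk (HO-RW), which Nakajima, Kodakari, and Aida compared as sampling methods [6]. Walks with a prescribed finite memory have also been studied on graphs [7] and on hypergraphs [8].

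To improve sampling accuracy, Ref. [6] introduced the non-backtracking higher-order random walk (NB-HO-RW), which avoids leaving a node through the hyperedge by which it arrived. Andreotti and Mulas observed that this walk, too, is a walk on a directed graph, whose vertices are node–hyperedge pairs [9]. Those states name the hyperedges, however, so the observation does not say what the nodes alone reveal. The node sequence is a hidden Markov process. Identifiability theorems for generic parameters [10] do not cover it, because its parameters form a highly structured discrete family. To our knowledge, its identifiability has not been studied.

In this study, we hide the hyperedges crossed by NB-HO-RW and ask whether the hypergraph can still be recovered. We obtain three results for finite connected hypergraphs with distinct hyperedges of size at least two. First, the node sequence has infinite memory as soon as two nodes share two hyperedges (Theorem 1). Second, its law determines the hypergraph without knowledge of the degrees, sizes, or number of hyperedges, and we find the exact worst-case window length required (Theorem 2). Third, we determine the worst-case trajectory length required up to a polynomial factor, and we give an algorithm that attains it (Theorem 3).

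Our main tools are an inversion formula, which turns window probabilities into weighted counts of hyperedges, and a four-node test, which fixes the unknown normalization. We combine them with established ideas. The halving argument of Lemma 3 and the parity example come from null designs [11] and population recovery [12]. The lower bound uses the forgetting property of hidden Markov filters [13].

## 2 Methods

### 2.1 Hypergraph

Throughout, a hypergraph $H=(V,E)$ has nodes $V=\{1,\dots,n\}$ and distinct hyperedges $e_1,\dots,e_m\subseteq V$, where $m\ge1$ and $s_\alpha=|e_\alpha|\ge2$. We always assume that $H$ is connected. Let $d_i$ be the degree of node $i$. The number of incidences is $D=\sum_id_i=\sum_\alpha s_\alpha$.

The *maximum codegree* $c$ is the largest number of hyperedges shared by two distinct nodes. We call $H$ *linear* if $c=1$. For $S\subseteq V$ and $k\ge1$, define

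$$
w_\alpha=\frac1{s_\alpha-1},\qquad W_k(S)=\sum_{\alpha:\,e_\alpha\supseteq S}w_\alpha^k .
$$

We abbreviate $W_k(\{i,j,z\})$ as $W_k(ijz)$, and likewise for other sets. The symbols $\mathbf I$ and $\mathbf J$ denote the identity and all-ones matrices.

### 2.2 Observation of nodes

#### 2.2.1 Problem definition

A walk generates nodes and hyperedge indices $X_1,Y_1,X_2,Y_2,\dots$. An observer sees only $X_1,X_2,\dots$ and cannot query $H$. A *window* is a block of consecutive nodes in this sequence.

For NB-HO-RW, let $r^*(N)$ be the least $r$ with the following property. Some possibly randomized estimator, given $N$ and $X_1,\dots,X_r$, outputs $H$ with probability at least $2/3$, for every $H$ with $D\le N$ and every seed node.

#### 2.2.2 Existing random walks

For P-RW, C-RW, and HO-RW, the node sequence is a Markov chain. The probability of moving from $i$ to $j\ne i$ is proportional to $\sum_{e_\alpha\ni i,j}(s_\alpha-1)^\gamma$, with $\gamma=0$, $1$, and $-1$, respectively [6].

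The following *parity hypergraphs* $H_t^+$ and $H_t^-$, for $t\ge3$, show what these walks lose. The nodes are the pairs $(a,\sigma)$ with $1\le a\le t$ and $\sigma=\pm1$, numbered in any fixed way. We call $(a,1)$ and $(a,-1)$ *partners*. The hyperedges of $H_t^\pm$ are the sets $\{(1,\sigma_1),\dots,(t,\sigma_t)\}$ with $\sigma_1\cdots\sigma_t=\pm1$.

In either hypergraph, a set of $b\le t-1$ nodes lies in $2^{t-1-b}$ hyperedges if it contains no two partners, and in none otherwise. Both hypergraphs are therefore connected, with

$$
d_i=2^{t-2},\qquad c=2^{t-3},\qquad D=t\,2^{t-1}.
$$

They have no hyperedge in common. Nevertheless, each of the three walks has the same node law on $H_t^+$ as on $H_t^-$.

#### 2.2.3 Non-backtracking higher-order random walk

NB-HO-RW chooses $Y_1$ uniformly among the hyperedges containing the seed $X_1$. It chooses $X_{k+1}$ uniformly from $e_{Y_k}\setminus\{X_k\}$. If $X_{k+1}=j$, it chooses $Y_{k+1}$ from row $Y_k$ of the matrix

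$$
\mathbf K_j=\begin{cases}(\mathbf J-\mathbf I)/(d_j-1)&\text{if }d_j\ge2,\\ \mathbf I&\text{if }d_j=1,\end{cases}
$$

which is indexed by the hyperedges containing $j$.

The pairs $(X_k,Y_k)$ form a Markov chain on the $D$ incidences. Its transition matrix $\mathbf U$ is doubly stochastic [6, Lemmas 1 and 2], so the uniform distribution is stationary. The *stationary node sequence* is the node sequence obtained from this initial distribution. Conditioning it on $X_1$ gives the walk from a fixed seed.

A *word* is a sequence $x=(x_0,\dots,x_k)$ of nodes in which consecutive entries differ. Let $p(x)$ be its stationary probability, and write $\pi_j=p(j)=d_j/D$. For $k\ge1$,

$$
p(x)=\frac1D\sum_{\alpha_1,\dots,\alpha_k}\ \prod_{a=1}^kw_{\alpha_a}\prod_{a=1}^{k-1}\mathbf K_{x_a}(\alpha_a,\alpha_{a+1}),\tag{1}
$$

where $\alpha_a$ ranges over the hyperedges containing $x_{a-1}$ and $x_a$. In particular, $p$ is invariant under reversal of words.

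### 2.3 Recovery of hyperedges from windows

We now state four lemmas, which are proved in Appendices A–D.

#### 2.3.1 Inversion formula

For $R=\{a_1<\dots<a_b\}\subseteq\{1,\dots,k-1\}$, define

$$
p^R(x)=\frac{p(x_0,\dots,x_{a_1})\,p(x_{a_1},\dots,x_{a_2})\cdots p(x_{a_b},\dots,x_k)}{\pi_{x_{a_1}}\cdots\pi_{x_{a_b}}},
$$

with $p^\emptyset=p$. This is the law of a walk that forgets its incoming hyperedge at the positions in $R$. Given *trial degrees* $\delta=(\delta_j)_{j\in V}$, define

$$
q_\delta(x)=\sum_{R\subseteq\{1,\dots,k-1\}}p^R(x)\prod_{a\in R}\delta_{x_a}\prod_{a\notin R}(1-\delta_{x_a}),\tag{2}
$$

where both products are restricted to $1\le a\le k-1$. The value $q_\delta(x)$ depends only on $\delta$ and the law of $k+1$ consecutive nodes.

**Lemma 1.** *The value $q_\delta(x)$ is given by Eq. (1) with each $\mathbf K_j$ replaced by $\delta_j\mathbf J/d_j+(1-\delta_j)\mathbf K_j$. For the true degrees $d=(d_j)_{j\in V}$,*

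$$
D\,q_d(x_0,\dots,x_k)=W_k(\{x_0,\dots,x_k\}).\tag{3}
$$

#### 2.3.2 Degrees

Equation (3) requires the degrees, whereas visit frequencies give only the ratios $d_j/D$. The next lemma determines $D$. Call a positive integer $D_0$ *feasible* if every $\delta_j=D_0\pi_j$ is an integer and $\delta_j=1$ only when $d_j=1$. The true value $D$ is feasible.

**Lemma 2.** *(a) If $d_j=1$, then $p(i,j)^2/\pi_j-p(i,j,i)=0$ for all $i\ne j$. If $d_j\ge2$, this difference is at least $D^{-5}$ for some $i\ne j$.*

*(b) Let $D_0$ be feasible and $\delta=D_0\pi$. If $D_0=D$, then*

$$
q_\delta(j,i,j,z)-q_\delta(z,i,j,z)=0\quad\text{for all distinct }i,j,z.\tag{4}
$$

*If $D_0<D$, the left-hand side is at least $D^{-7}$ for some distinct $i,j,z$.*

Thus $D$ is the least feasible integer satisfying Eq. (4), and the law of four consecutive nodes determines it.

#### 2.3.3 Isolating a hyperedge

A *cell* is a pair $(A,B)$ of disjoint node sets with $|A|\ge2$. Its *order* is $|A|+|B|$. It *contains* the sets $e$ with $A\subseteq e$ and $e\cap B=\emptyset$. Each node $z\notin A\cup B$ splits it into the *halves* $(A\cup\{z\},B)$ and $(A,B\cup\{z\})$.

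The *$k$-mass* of a family of hyperedges in a cell is the sum of $(|e|-1)^{-k}$ over the members $e$ contained in the cell. By inclusion–exclusion, the $k$-mass of $E$ in $(A,B)$ is

$$
\sum_{S\subseteq B}(-1)^{|S|}W_k(A\cup S).\tag{5}
$$

**Lemma 3.** *Let $F$ be a nonempty subset of $E$.*

*(a) Some cell of order at most $\lfloor\log_2c\rfloor+2$ contains exactly one member of $F$.*

*(b) Some cell contains exactly one member $e$ of $F$ and has order $k$ satisfying $2^{k-2}|e|\le D$.*

#### 2.3.4 Independent windows

The chain $\mathbf U$ can be periodic, and it is reducible when $H$ is a cycle graph. The next lemma covers these cases as well.

**Lemma 4.** *Let $D\le N$ and $\ell\le N$. From $9N^5M$ steps of the node sequence, started at any seed, an observer who knows only $N$ can generate $M$ windows of $\ell$ nodes. Their joint law is within total variation distance $MNe^{-N}$ of that of $M$ independent samples from $p$.*

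## 3 Results

### 3.1 Memory of the node sequence

NB-HO-RW remembers only one hyperedge. Once that hyperedge is hidden, the dependence between nodes can extend arbitrarily far.

**Theorem 1.** *The stationary node sequence is a Markov chain of finite order if and only if $H$ is linear, in which case order two suffices. It is a first-order Markov chain if and only if $m=1$.*

*Proof.* If $H$ is linear, then $(X_{k-1},X_k)$ determines $Y_{k-1}$, so order two suffices. If $m=1$, the sequence is the simple random walk on a complete graph. If $m\ge2$, some node has degree at least two, and Lemma 2(a) rules out order one.

Now let $C$ be the set of indices of the hyperedges containing two nodes $i$ and $j$, and suppose $|C|\ge2$. Choose a node $z$ that lies in some but not all of these hyperedges. On $\mathbb R^C$, define $\boldsymbol\Omega=\operatorname{diag}(w_\alpha)$, $\mathbf M=\mathbf J-\mathbf I$, and the vector $v_\alpha=w_\alpha\mathbf 1_{\{z\in e_\alpha\}}$. The matrix $\mathbf M$ is symmetric and invertible. Hence, for every $h\ge0$,

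$$
\mathbf G=(\boldsymbol\Omega\mathbf M)^h\,\boldsymbol\Omega\,(\mathbf M\boldsymbol\Omega)^h
$$

is positive definite.

Let $u=(i,j,\dots,i,j)$ have $2h+2$ entries, and set

$$
\lambda=\frac1{D(d_i-1)^h(d_j-1)^h},\qquad f=\frac{W_1(iz)\mathbf 1-v}{d_i-1},\qquad g=\frac{W_1(jz)\mathbf 1-v}{d_j-1}.
$$

Equation (1) gives

$$
p(u)=\lambda\mathbf 1^\top\mathbf G\mathbf 1,\quad p(z,u)=\lambda f^\top\mathbf G\mathbf 1,\quad p(u,z)=\lambda\mathbf 1^\top\mathbf Gg,\quad p(z,u,z)=\lambda f^\top\mathbf Gg .
$$

Therefore,

$$
p(z,u,z)p(u)-p(z,u)p(u,z)=\lambda^2\,\frac{(\mathbf 1^\top\mathbf G\mathbf 1)(v^\top\mathbf Gv)-(\mathbf 1^\top\mathbf Gv)^2}{(d_i-1)(d_j-1)}.
$$

This is positive by the Cauchy–Schwarz inequality, because $v$ is not a multiple of $\mathbf 1$. It would be zero for a Markov chain of order at most $2h+2$. Since $h$ is arbitrary, no finite order suffices. ∎

### 3.2 Identifiability from short windows

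Although the memory can be infinite, a short window contains all the information about $H$.

**Theorem 2.** *Let $H$ have maximum codegree $c$, and let $\ell=\lfloor\log_2c\rfloor+3$. If another hypergraph $H'$, of any maximum codegree, has the same stationary law of $\ell$ consecutive nodes, then $H'=H$.*

*Conversely, for every $c\ge1$, there are two different hypergraphs of maximum codegree at most $c$ with the same stationary law of $\ell-1$ consecutive nodes.*

*Proof.* Primes refer to $H'$. The node sets agree because both equal the support of $\pi$. We first show that $D=D'$, except in one case that we settle directly.

If $c\ge2$, then $\ell\ge4$, and Lemma 2 gives $D=D'$. Suppose $c=1$. By Lemma 2(a), the two hypergraphs have the same nodes of degree one. If $j$ is such a node, then $D=1/\pi_j=D'$.

If there is no such node, then in either hypergraph $p(i,j,i)>0$ exactly when $i$ and $j$ share two hyperedges. Hence $H'$ is also linear. In either hypergraph, the hyperedge through a pair with $p(i,j)>0$ consists of $i$, $j$, and the other nodes $z$ with $p(j,z)>0$ and $p(i,j,z)=0$. Thus $H=H'$ in this case.

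We may now assume $D=D'$, so that the degrees agree. Every set $S$ with $2\le|S|\le\ell$ is the set of entries of a word with $\ell$ entries. Equation (3) therefore gives $W_{\ell-1}(S)=W'_{\ell-1}(S)$. By Eq. (5), the families $F=E\setminus E'$ and $F'=E'\setminus E$ have equal $(\ell-1)$-mass in every cell of order at most $\ell$.

Suppose $F\ne\emptyset$. By Lemma 3(a), some cell of order at most $\ell-1$ contains exactly one $e\in F$. It must also contain some $e'\in F'$. Split the cell by a node in the symmetric difference of $e$ and $e'$. The half containing $e'$ has positive mass for $F'$ and zero mass for $F$, a contradiction. Hence $F=\emptyset$. Then $F'$ has zero mass in every cell of order two, so $F'=\emptyset$.

For the converse, take $H_t^\pm$ with $t=\ell$, whose maximum codegree is $2^{\ell-3}\le c$. Expand each factor $\mathbf J-\mathbf I$ in Eq. (1). This expresses $p(x)$ through $D$, the degrees, and values $W_b(S)$ for sets $S$ of entries of $x$. These quantities agree for $H_t^+$ and $H_t^-$ whenever $x$ has at most $t-1$ entries. ∎

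The assumption that hyperedges are distinct cannot simply be dropped. A single hyperedge, repeated any number of times, always gives the same node law.

### 3.3 Length of the trajectory

**Theorem 3.** *Let $L=\log_2N$ and $\Lambda=\log_2(N/L)$. As $N\to\infty$,*

$$
r^*(N)=2^{2\Lambda^2+O(L)}=N^{\,2\log_2N-4\log_2\log_2N+O(1)}.
$$

*The upper bound is attained by an algorithm with running time $N^{O(\log N)}$.*

*If the observer also knows an integer $\kappa\ge2$ such that $\max_\alpha s_\alpha\le\kappa$ or $\lfloor\log_2c\rfloor+2\le\kappa$, then $N^{4\kappa+O(1)}$ steps suffice. All implied constants are absolute.*

#### 3.3.1 Proof of the upper bound

Let $N$ be large, and put $k_{\max}=\lfloor L\rfloor+1$. We first assume access to independent stationary windows of $k_{\max}+1$ nodes.

**Step 1: Find the degrees.** By Hoeffding's inequality, $N^{O(1)}$ windows estimate the probabilities of all words with at most four entries to within any fixed inverse power of $N$, with probability $1-o(1)$. This reveals $V$. Rounding to the nearest fraction with denominator at most $N$ gives each $\pi_j$ exactly.

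For $D_0\le N$, every quantity tested in Lemma 2 is then a polynomial of bounded degree in these probabilities. It has boundedly many terms, and its coefficients are known and of size $N^{O(1)}$. We can therefore evaluate it to within $N^{-7}/3$. Lemma 2 yields $D$ and all the degrees exactly.

**Step 2: Estimate the weighted counts.** We can sample from $p^R$ by joining pieces of independent windows. At each position in $R$, we draw windows until one begins at the current node. Since $\pi_j\ge1/N$, this takes at most $N$ draws on average.

In one *round*, we draw a word $x^{k,R}$ from $p^R$ for every $1\le k\le k_{\max}$ and $R\subseteq\{1,\dots,k-1\}$. A round uses $N^{O(1)}$ windows on average. For $|S|=k+1$, define

$$
\widetilde W_k(S)=\frac D{(k+1)!}\sum_R\mathbf 1_{\{x^{k,R}\text{ is an ordering of }S\}}\prod_{a\in R}d_{x^{k,R}_a}\prod_{a\notin R}\bigl(1-d_{x^{k,R}_a}\bigr).
$$

By Eqs. (2) and (3), its expectation is $W_k(S)$.

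For $2\le|S|\le k$, we use the identity

$$
(|S|-1)\,W_k(S)=W_{k-1}(S)-\sum_{z\notin S}W_k(S\cup\{z\}).\tag{6}
$$

It holds because a hyperedge $e_\alpha\supseteq S$ has $s_\alpha-|S|=w_\alpha^{-1}-(|S|-1)$ nodes outside $S$. We define $\widetilde W_k(S)$ recursively by Eq. (6), by induction on $k+1-|S|$. All these estimators are unbiased.

To bound them, let $Z_{k,b}=\sum_{|S|=b}|\widetilde W_k(S)|$. The degrees of any $k$ distinct nodes have product at most $(\sum_id_i)^k/k!\le N^k/k!$. Using $1/k!\le e^L/L^k$, we obtain

$$
Z_{k,k+1}\le\frac{N2^{k-1}}{(k+1)!}\cdot\frac{N^k}{k!}\le Ne^{2L}\,2^k\left(\frac N{L^2}\right)^k.
$$

The last expression increases with $k$. For $2\le b\le k$, Eq. (6) gives

$$
Z_{k,b}\le\frac{Z_{k-1,b}+(b+1)Z_{k,b+1}}{b-1}\le Z_{k-1,b}+3Z_{k,b+1}.
$$

Induction on $k+1-b$ now yields

$$
|\widetilde W_k(S)|\le\rho_k:=Ne^{2L}\,8^k\left(\frac N{L^2}\right)^k.
$$

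For $2\le k\le k_{\max}$, set

$$
\tau_k=\left(\frac{2^{k-2}}N\right)^k,\qquad\varepsilon_k=\frac{\tau_k}{2^{k+3}N}.
$$

Since $2^k\le2N$,

$$
\frac{\rho_k}{\varepsilon_k}\le N^{O(1)}\left(\frac{N^2}{2^kL^2}\right)^k=N^{O(1)}\,2^{k(2\Lambda-k)}\le N^{O(1)}\,2^{\Lambda^2}.\tag{7}
$$

Average the estimators over $\lceil N\max_k(\rho_k/\varepsilon_k)^2\rceil$ independent rounds, using the same rounds for all $S$. By Hoeffding's inequality, each average is within $\varepsilon_k$ of $W_k(S)$ except with probability $2e^{-N/2}$. There are $N^{O(L)}$ pairs $(k,S)$, so all averages are accurate with probability $1-o(1)$.

On this event, Eq. (5) gives the $k$-mass of $E$ in every cell of order at most $k+1$ to within $\tau_k/(8N)$.

**Step 3: Extract the hyperedges.** Maintain a set $E_0\subseteq E$ of recovered hyperedges, initially empty. Their contribution to any mass is known exactly. We can therefore estimate masses of $F=E\setminus E_0$ with the same error $\tau_k/(8N)$.

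A cell $(A,B)$ of order $k\le k_{\max}$ *passes* if the following conditions hold.

1. The estimated $k$-mass of $F$ in the cell is at least $\tau_k/2$.
2. For every node $z\notin A\cup B$, one of the two halves has estimated $k$-mass at most $\tau_k/(8N)$. We choose one such half and call it *light*.

A passing cell has true mass at least $3\tau_k/8$. Its light halves together have true mass at most $n\tau_k/(4N)\le\tau_k/4$. Hence some $e\in F$ lies in the cell and in no light half. These conditions specify, for every node, whether it belongs to $e$. We read off $e$, add it to $E_0$, and repeat.

If $F\ne\emptyset$, Lemma 3(b) supplies a cell of order $k$ containing exactly one $e\in F$, with $2^{k-2}|e|\le N$. Since $|e|\ge2$, we have $k\le k_{\max}$. The cell has $k$-mass at least $|e|^{-k}\ge\tau_k$, and every split has a half containing no member of $F$. This cell passes. The procedure therefore stops exactly when $E_0=E$.

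**Cost.** If Step 1 succeeds, Eq. (7) bounds the expected number of windows by $N^{O(1)}2^{2\Lambda^2}$. We abort after $N$ times this bound, which adds $o(1)$ to the failure probability by Markov's inequality. Lemma 4 supplies the windows from $N^{O(1)}2^{2\Lambda^2}$ steps, with total variation error $N^{O(L)}e^{-N}=o(1)$. There are $N^{O(L)}$ sets and cells to examine, so the running time is $N^{O(L)}$.

**Bounded size or codegree.** We may assume $\kappa\le L+1$, since otherwise the general bound is stronger. Run the same algorithm with $k_{\max}=\kappa$ and $\tau_k=N^{-k}$. Then $\rho_k/\varepsilon_k\le N^{2\kappa+O(1)}$.

If $F\ne\emptyset$, some cell of order $k\le\kappa$ contains exactly one member of $F$. Under the codegree bound, this is Lemma 3(a). Under the size bound, take $(e,\emptyset)$ for an inclusion-maximal $e\in F$. This cell has $k$-mass at least $N^{-k}$ and passes. Thus $N^{4\kappa+O(1)}$ steps suffice. ∎

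#### 3.3.2 Proof of the lower bound

We compare the walks on $H_t^+$ and $H_t^-$ from the same seed, for $t\ge6$. Here $c=2^{t-3}$ and every degree equals $2c$. Equality of short windows is not enough, because the memory is infinite. We show that the remote past has very little influence.

Fix either hypergraph. Given the observed nodes $x_1,\dots,x_k$, with $k\ge2$, let $\nu_k$ be the conditional law of the incoming hyperedge $Y_{k-1}$. Let $y$ be any node other than $x_k$ and its partner, and let $C$ index the $c$ hyperedges containing $x_k$ and $y$. The definition of the walk and Bayes' rule give

$$
P(X_{k+1}=y\mid x_1,\dots,x_k)=\frac{c-\nu_k(C)}{(2c-1)(t-1)},\qquad\nu_{k+1}(\beta)=\frac{1-\nu_k(\beta)}{c-\nu_k(C)}\quad(\beta\in C).\tag{8}
$$

The two excluded nodes have probability zero in both hypergraphs.

For nonzero nonnegative vectors $f$ and $g$,

$$
\left\|\frac f{\|f\|_1}-\frac g{\|g\|_1}\right\|_1\le\frac{2\|f-g\|_1}{\|f\|_1}.
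$$

Since $c-\nu_k(C)\ge c-1$, the update in Eq. (8) contracts $\ell^1$ distances by the factor $\theta=2/(c-1)\le2^{5-t}$.

For $k>t-2$, let $\bar\nu_k$ and $\bar p(y)$ be the stationary conditional laws of $Y_{k-1}$ and $X_{k+1}$ given only the last $t-2$ nodes. They also obey Eq. (8). After the first two of these nodes, the full and truncated conditional laws are at $\ell^1$ distance at most 2. They then undergo the same $t-4$ updates, so $\|\nu_k-\bar\nu_k\|_1\le2\theta^{t-4}$. Equation (8) now gives

$$
\bigl|P(X_{k+1}=y\mid x_1,\dots,x_k)-\bar p(y)\bigr|\le\epsilon\,\bar p(y),\qquad\epsilon=\theta^{t-3}\le\tfrac12 .
$$

The law $\bar p$ depends only on windows of $t-1$ nodes, so it is the same for both hypergraphs by the proof of Theorem 2. For the same reason, the conditional laws of the next node coincide when $k\le t-2$.

At every step, the Kullback–Leibler divergence between the two conditional laws is at most their $\chi^2$ divergence, which is at most $4\epsilon^2/(1-\epsilon)\le8\epsilon^2$. By the chain rule, the divergence between the laws of $(X_1,\dots,X_r)$ is at most $8r\epsilon^2$.

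An estimator that succeeds with probability $2/3$ on both hypergraphs forces total variation distance at least $1/3$. Pinsker's inequality then gives $8r\epsilon^2\ge2/9$, so

$$
r\ge\frac1{36}\,2^{2(t-3)(t-5)}.
$$

Take $t=\lfloor\Lambda\rfloor$. Then $D=t2^{t-1}\le N$ and $2(t-3)(t-5)=2\Lambda^2-O(L)$. This proves the lower bound. The second expression in Theorem 3 follows from $\Lambda=L-\log_2L$. ∎

## 4 Conclusions

We studied what NB-HO-RW reveals when only its nodes are recorded. For connected hypergraphs with distinct hyperedges of size at least two, the rule against reusing the incoming hyperedge makes the whole hypergraph identifiable. This is false for P-RW, C-RW, and HO-RW. The required window grows logarithmically with the maximum codegree, and the required trajectory is quasi-polynomial in the worst case. In particular, deleting hyperedge identifiers from a sufficiently long log of the walk does not conceal the groups.

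Our bounds concern exact recovery in the worst case, and we did not test the algorithm on empirical data. We did not determine the $O(1)$ term in the exponent of $r^*(N)$, and we do not claim that the exponent $4\kappa$ is optimal. Recovery of most hyperedges from much shorter trajectories remains open.

## Appendix A: Proof of Lemma 1

In Eq. (1), replace $\mathbf K_{x_a}$ by $\mathbf J/d_{x_a}$ for each $a\in R$. The sum then factorizes at these positions. Since $1/d_j=(1/D)/\pi_j$, the result is $p^R(x)$.

Equation (1) is linear in the matrix at each position. Expanding $\delta_j\mathbf J/d_j+(1-\delta_j)\mathbf K_j$ at every position therefore gives Eq. (2).

For $\delta_j=d_j$, this matrix is $\mathbf J-(d_j-1)\mathbf K_j=\mathbf I$, including when $d_j=1$. Only the terms with $\alpha_1=\dots=\alpha_k$ remain, which proves Eq. (3). ∎

## Appendix B: Proof of Lemma 2

(a) For the hyperedges $e_\alpha\ni j$, put $u_\alpha=w_\alpha\mathbf 1_{\{i\in e_\alpha\}}$. If $d_j=1$, both $p(i,j)^2/\pi_j$ and $p(i,j,i)$ equal $u_\alpha^2/D$. If $d_j\ge2$, Eq. (1) gives

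$$
\frac{p(i,j)^2}{\pi_j}-p(i,j,i)=\frac{(\sum u_\alpha)^2}{Dd_j}-\frac{(\sum u_\alpha)^2-\sum u_\alpha^2}{D(d_j-1)}=\frac{\sum_{\alpha<\beta}(u_\alpha-u_\beta)^2}{Dd_j(d_j-1)}.
$$

Choose $i$ in the symmetric difference of two hyperedges containing $j$. The numerator is at least $D^{-2}$, and the denominator is at most $D^3$.

(b) If $D_0=D$, both terms in Eq. (4) equal $W_3(ijz)/D$ by Lemma 1.

Suppose $D_0<D$. Then $1\le\delta_j<d_j$ for every $j$. Hence $d_j\ge2$, and feasibility gives $\delta_j\ge2$. The matrix in Lemma 1 equals $\eta_j\mathbf I+\zeta_j\mathbf J$, where

$$
\eta_j=\frac{\delta_j-1}{d_j-1}\ge D^{-1},\qquad\zeta_j=\frac{d_j-\delta_j}{d_j(d_j-1)}\ge D^{-2}.
$$

For distinct $i,j,z$ and $y\in\{j,z\}$, it follows that

$$
Dq_\delta(y,i,j,z)=\eta_i\eta_jW_3(ijz)+\eta_i\zeta_jW_2(yij)W_1(jz)+\zeta_iW_1(yi)\,\Theta,
$$

where $\Theta=\eta_jW_2(ijz)+\zeta_jW_1(ij)W_1(jz)\ge0$. Thus $D$ times the left-hand side of Eq. (4) equals

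$$
\eta_i\zeta_j\bigl[W_2(ij)-W_2(ijz)\bigr]W_1(jz)+\zeta_i\bigl[W_1(ij)-W_1(iz)\bigr]\Theta.\tag{9}
$$

It remains to choose the nodes. Since $m\ge2$, some hyperedge $e$ differs from $V$. By connectivity, a node outside $e$ shares a hyperedge with a node inside $e$. Together with a second node of $e$, they form a triple $T$. This triple is connected in the projected graph, and $e$ meets it in exactly two nodes.

Label $T=\{i,j,z\}$ so that $W_1(ij)$ is the largest of the three pair values and $W_1(jz)>0$. This is possible because $T$ is connected. The second term of Eq. (9) is then nonnegative. Moreover,

$$
W_1(ij)-W_1(T)\ge W_1(e\cap T)-W_1(T)>0,
$$

so some hyperedge contains $i$ and $j$ but not $z$. Hence $W_2(ij)-W_2(ijz)\ge D^{-2}$. Since $W_1(jz)\ge D^{-1}$, the first term of Eq. (9) is at least $D^{-6}$. ∎

## Appendix C: Proof of Lemma 3

Give each member of $F$ a positive weight. Start with the cell $(\{i,j\},\emptyset)$, where $i$ and $j$ lie in a common member of $F$.

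While the cell contains at least two members, split it by a node that belongs to some but not all of them. Both halves contain a member, and we keep a half of smaller total weight. Each split increases the order by one and at least halves the weight. The process ends at a cell of some order $k$ containing one member $e$, whose weight is at most $2^{-(k-2)}$ times the initial weight.

With unit weights, the initial weight is at most $c$, which proves (a). With weights $|e|$, it is at most $D$, which proves (b). ∎

## Appendix D: Proof of Lemma 4

Since $\mathbf U$ is doubly stochastic, its states split into closed irreducible classes. The uniform distribution on each class is stationary.

**Classes.** Write $\mathbf U=\mathbf U_e\mathbf U_v$, where $\mathbf U_e$ changes the node within a hyperedge and $\mathbf U_v$ has blocks $\mathbf K_j$. Both matrices are symmetric and stochastic.

Suppose $f$ is the indicator of a proper class, and put $g=\mathbf U_vf$. Then $\mathbf U_eg=f$, so $\|f\|_2=\|g\|_2$. A symmetric contraction $\mathbf M$ with $\|\mathbf Mf\|_2=\|f\|_2$ satisfies $\mathbf M^2f=f$. Hence both $\mathbf U_e$ and $\mathbf U_v$ interchange $f$ and $g$.

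It follows that $f+g$ is fixed by both matrices, so it is constant by connectivity. The constant is 1, because $0\le g\le1$ and $f$ takes both values 0 and 1. Thus $f-g=2f-1$ is nowhere zero and is negated by both matrices. A block of either matrix has eigenvalue $-1$ only if its size is two.

Therefore $\mathbf U$ is irreducible unless every degree and every size equals two. In that case $H$ is a cycle graph, and the two classes are the two directions of travel.

**Mixing within a class.** We use the standard contraction argument for nonreversible chains [14]. Let $\widetilde{\mathbf U}=(\mathbf I+\mathbf U)/2$. Let $f$ be a function on one class with sum zero and $\|f\|_2=1$. Then

$$
\|f\|_2^2-\|\widetilde{\mathbf U}f\|_2^2=\sum_a\operatorname{Var}_{\widetilde{\mathbf U}(a,\cdot)}(f)\ge\frac14\sum_{a,b}U_{ab}(f_a-f_b)^2\ge\frac1{4N^4}.
$$

For the last inequality, two values of $f$ differ by at least $N^{-1/2}$. The corresponding states are joined by a simple directed path of at most $N$ transitions, each of probability at least $N^{-2}$. The Cauchy–Schwarz inequality along this path gives the bound.

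Consequently, $\widetilde{\mathbf U}^{8N^5}$ has norm at most $e^{-N}$ on functions with sum zero. Each of its rows is within total variation distance $Ne^{-N}$ of the uniform distribution on the class.

**Extraction.** Before each window, the observer skips an independent $\operatorname{Binomial}(8N^5,1/2)$ number of steps, which applies $\widetilde{\mathbf U}^{8N^5}$ to the hidden state. The observer then reads $\ell$ nodes and reverses them with probability $1/2$.

From a uniform state in the class, the resulting window has law $p$. In the irreducible case this follows from reversal invariance. For a cycle, reversal averages the two directions. Thus, conditionally on the past, each window is within distance $Ne^{-N}$ of $p$ and uses at most $9N^5$ steps. Summing the errors over the $M$ windows completes the proof. ∎
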